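# How Much Heterogeneity Does Hidden Bias Need? Sharp Sensitivity Analysis Between Constant and Arbitrary Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses for paired observational and instrumental variable studies usually take effects to be either constant or arbitrary, and the two choices can give very different answers. We treat the problem in between, in which hidden bias is at most $\Gamma$ and the standard deviation of the effects is at most $\sigma$. One explicit configuration is least favorable for every increasing convex summary of the effects. It yields a formula for the heterogeneity that a bias of $\Gamma$ needs in order to explain an association. The resulting test is valid at every sample size, with no conditions on the outcomes. For each $\sigma$ it has the largest design sensitivity among monotone tests, and among all tests under a likelihood ratio condition. Its sample size is within a squared logarithmic factor of that of the best monotone test for the alternative at hand. The benefit of assuming constant effects proves fragile. With symmetric log-concave errors, bounding heterogeneity adds nothing to design sensitivity once $\sigma$ reaches $1/\sqrt3$ times the apparent effect, and this constant is sharp. For normal errors and small effects the threshold is $0.298$.

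## 1. Introduction

### 1.1. Two accounts of one surgical study

Fogarty, Lee, Kelz and Keele (2021) compared operative with non-operative care for colitis and diverticulitis, using a surgeon's tendency to operate as an instrument. Surgeons were not assigned at random, and surgery is unlikely to affect all patients equally. Those authors therefore developed a sensitivity analysis that allows arbitrary effects. In normal models calibrated to hospital length of stay, it withstands a bias of $1.47$ among septic patients and $1.91$ among non-septic patients in large samples.

We show below that, in the same models, an analyst who assumed a constant effect could withstand a bias of $14.2$ in both groups. A clinician would probably accept neither assumption, believing instead that effects vary to a limited degree. How much of the gap does that belief recover? Put another way, how heterogeneous must a critic suppose the effects to be if a given bias is to explain the findings?

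### 1.2. Constant effects and arbitrary effects

Under constant effects, sensitivity analysis is exact (Rosenbaum 2002). Its limiting power is summarized by the design sensitivity (Rosenbaum 2004; Small and Rosenbaum 2008). Statistics that ignore small paired differences can raise the design sensitivity greatly (Rosenbaum 2010, 2013), even to infinity (Howard and Pimentel 2021).

For average effects with arbitrary heterogeneity, Fogarty (2020, 2023) and Fogarty et al. (2021) give asymptotic methods. Dorn and Guo (2023) give sharp bounds in a related unpaired model. Exact inference under heterogeneity is available for maxima and quantiles of effects (Caughey et al. 2023; Su and Li 2024), and for average effects through certain classical tests in randomized experiments (Sudijono et al. 2026).

Lin et al. (2026) and Frazier et al. (2026) add parameters that describe the confounder more finely. The closest precedent for our question is the breakdown frontier of Masten and Poirier (2020), which trades confounding against departures from rank invariance. We know of no sharp analysis of an average effect under joint bounds on hidden bias and effect variation.

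### 1.3. The exchange between bias and heterogeneity

Section 3 finds the least heterogeneous effects with which a given bias can explain the data. Without hidden bias, lower bounds on effect variation follow from classical extremal couplings (Tchen 1980; Heckman et al. 1997; Aronow et al. 2014). With hidden bias the marginal distributions are themselves unknown, and we show that a single extremal configuration still exists.

Section 4 turns this into a test that is valid in finite samples. Section 5 shows in what senses the test cannot be improved, and finds the point at which a bound on heterogeneity stops being useful. Proofs are in the appendix.

## 2. A paired encouragement design with bounded heterogeneity

### 2.1. Notation and the model for hidden bias

We follow Fogarty et al. (2021). There are $n$ pairs, and one member of each is encouraged to take the treatment. Under encouragement level $z\in\{0,1\}$, member $j$ of pair $i$ has fixed outcome $y_{ij}(z)$ and dose $d_{ij}(z)$. The effect ratio $\lambda$ is the average effect of encouragement on the outcome divided by its average effect on the dose (Baiocchi et al. 2010). Setting $d_{ij}(z)=z$ gives an ordinary paired study, in which $\lambda$ is the sample average treatment effect.

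Fix a hypothesized value $\lambda_0$ and let $y^*_{ij}(z)=y_{ij}(z)-\lambda_0d_{ij}(z)$. The observed encouraged-minus-unencouraged difference $\zeta_i$ in these adjusted outcomes equals either $y^*_{i1}(1)-y^*_{i2}(0)$ or $y^*_{i2}(1)-y^*_{i1}(0)$. Call the larger value $a_i$ and the smaller $b_i$. Then
$$\tau_i=(a_i+b_i)/2$$
is the average effect of encouragement on the adjusted outcomes in pair $i$.

Let $\pi_i$ be the probability of the assignment that reveals $a_i$. In the model of Rosenbaum (2002), assignments are independent across pairs and
$$1-\theta\le\pi_i\le\theta,\qquad \theta=\Gamma/(1+\Gamma),\qquad \Gamma\ge1. \tag{1}$$

### 2.2. A hypothesis between proportional doses and the weak null

Write $\bar\tau$ for the mean of the $\tau_i$. For $0\le\sigma<\infty$, consider
$$H_\sigma:\qquad \bar\tau\le0,\qquad n^{-1}\sum_{i=1}^n(\tau_i-\bar\tau)^2\le\sigma^2 .$$
If encouragement raises the average dose, the first inequality says that $\lambda\le\lambda_0$. The proportional dose model at $\lambda_0$ makes every $\tau_i$ zero, so it satisfies $H_0$. Letting $\sigma$ grow recovers the one-sided weak null.

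Neither monotonicity nor the exclusion restriction is assumed. If both hold, doses are binary and $\lambda_0=\lambda$, then the variance of the $\tau_i$ is at most the compliance rate times the variance of the effects among compliers.

A **$\Gamma$-population** is any distribution of triples $(a,b,\pi)$ with $a\ge b$ and $1-\theta\le\pi\le\theta$. Its effect is $\tau=(a+b)/2$. It **generates** the distribution of a variable $\zeta$ that equals $a$ with probability $\pi$ and $b$ otherwise. It is **null** if $E\tau\le0$ and $\operatorname{sd}(\tau)\le\sigma$.

A finite study is the population that puts mass $1/n$ on each pair. It generates the average of the distributions of the $\zeta_i$. Any triple can occur in a study: take two compliers who share the effect $\tau$ and have $y^*_{i1}(0)-y^*_{i2}(0)=(a-b)/2$.

## 3. The least heterogeneous explanation of an association

### 3.1. A single worst case

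Let $P$ have distribution function $F$ and quantile function $Q(v)=\inf\{x:F(x)\ge v\}$. For $0<u<1$, define
$$A(u)=Q(1-\theta u),\qquad B(u)=Q\{(1-\theta)u\},\qquad t_\Gamma(u)=\frac{A(u)+B(u)}2. \tag{2}$$
Throughout, $U$ is uniform on $(0,1)$ and $T=t_\Gamma(U)$. Formula (2) joins the largest differences to the smallest, using up the upper tail $\Gamma$ times as fast as the lower tail. At $\Gamma=1$ it is a version of the symmetry function of Doksum (1975).

**Theorem 1.** *Every $\Gamma$-population that generates $P$ satisfies*
$$E(\tau-m)_+\ \ge\ \int_0^1\{t_\Gamma(u)-m\}_+\,du\qquad\text{for all real }m. \tag{3}$$
*The population $(A(U),B(U),\theta)$ generates $P$ and gives equality for all $m$ at once.*

No condition is placed on $P$. Mixing over $m$ shows that the same population minimizes the expectation of every nonnegative increasing convex function of the effect.

*Remark 1.* The proof also shows that, for $s\ge0$ and integrable $\zeta$,
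$$E\left\{\frac{(\zeta-m-s)_+}{2\theta}-\frac{(m-s-\zeta)_+}{2(1-\theta)}\right\}\le E(\tau-m)_+ .$$
At $m=s=0$ the score on the left is a multiple of the statistic $L_{\Gamma i}$ of Fogarty et al. (2021). For $s>0$ it uses the inner trimming of Rosenbaum (2013). The right side bounds what heterogeneity can contribute to such a score.

### 3.2. The heterogeneity that a given bias requires

Define $\Sigma_\Gamma(Q)\in[0,\infty]$ by
$$\Sigma_\Gamma(Q)^2=\sup_{c\ge0}\left[\int_0^1\{t_\Gamma(u)+c\}_+^2\,du-c^2\right]. \tag{4}$$
This quantity is nonincreasing in $\Gamma$ and nondecreasing in $Q$. It is always a lower bound on the heterogeneity required. The next condition makes the bound sharp.

**Condition 1.** $P$ has a positive continuous density $p$ on the real line, and for each $m\le0$ the ratio $r_m(s)=p(m+s)/p(m-s)$ is nondecreasing in $s$.

The condition says that larger deviations from $m$ are more likely to be upward. It holds for a positive effect with normal, logistic or Laplace errors. It also holds in the normal models of Section 1.1; see Lemma 3.

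**Theorem 2.**

*(a) A $\Gamma$-population that generates $P$ can be null only if $\sigma\ge\Sigma_\Gamma(Q)$.*

*(b) Suppose that $ET_+^2<\infty$ and $ET<0$. There is a unique $m_0\le0$ for which*
$$\tau^*=\max(T,m_0)$$
*has mean zero, and $\operatorname{sd}(\tau^*)=\Sigma_\Gamma(Q)$. Every $\Gamma$-population that generates $P$ and has $E\tau=0$ satisfies $E\psi(\tau)\ge E\psi(\tau^*)$ for all convex $\psi$.*

*(c) If Condition 1 also holds, some $\Gamma$-population generates $P$ and has effects distributed as $\tau^*$.*

The critic's best explanation therefore has a simple form. Pairs with extreme differences receive the full bias and have varying effects, while all other pairs share the effect $m_0$. This explanation is optimal whether heterogeneity is measured by variance, mean absolute deviation or range. If instead $ET>0$, Jensen's inequality gives $\Sigma_\Gamma(Q)=\infty$, and no amount of heterogeneity suffices.

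*Remark 2.* Let $t_{1/\Gamma}$ be (2) with $\theta$ and $1-\theta$ exchanged. Applying Theorem 1 to both $\zeta$ and $-\zeta$ gives
$$\operatorname{var}(\tau)\ge\inf_m\int_0^1\left[\{t_\Gamma(u)-m\}_+^2+\{m-t_{1/\Gamma}(u)\}_+^2\right]du .$$
This measures evidence of heterogeneity that survives hidden bias, whatever the average effect.

## 4. A sensitivity analysis valid at every sample size

Since (4) is monotone in $Q$, a lower confidence band for $Q$ suffices. We use a band in the style of Berk and Jones (1979). Let
$$K(q,v)=q\log(q/v)+(1-q)\log\{(1-q)/(1-v)\}.$$
For $j=1,\dots,n$, let $v_j\in((j-1)/n,1)$ solve
$$nK\{(j-1)/n,\ v_j\}=\log(n/\alpha).$$
With $\zeta_{(1)}\le\dots\le\zeta_{(n)}$ the ordered differences, put
$$\hat Q(v)=\max\{\zeta_{(j)}:v_j\le v\},$$
where the maximum of the empty set is $-\infty$. Let $\hat t_\Gamma$ be (2) computed from $\hat Q$. The test is
$$\varphi(\alpha,\Gamma,\sigma)=\mathbb 1\{\Sigma_\Gamma(\hat Q)>\sigma\}. \tag{5}$$
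Computing it requires a sort and the maximization of a concave function of $c$.

**Theorem 3.** *For every $n$ and all potential outcomes, the following holds with probability at least $1-\alpha$. For every $\Gamma$ at which (1) is true and every real $m$,*
$$n^{-1}\sum_{i=1}^n(\tau_i-m)_+\ge\int_0^1\{\hat t_\Gamma(u)-m\}_+\,du.$$
*Under (1) and $H_\sigma$, the test (5) rejects with probability at most $\alpha$. It also has level $\alpha$ when pairs are sampled independently from a null $\Gamma$-population.*

The investigator need not choose $\sigma$ in advance. The curve $\Gamma\mapsto\Sigma_\Gamma(\hat Q)$ can be reported in full, and all explanations below it are rejected simultaneously. Inverting (5) over $\lambda_0$ gives a confidence set for the effect ratio, valid when the variance bound holds at the true $\lambda$.

## 5. Heterogeneity and the limits of power

### 5.1. The best possible design sensitivity

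For power calculations, let $\zeta_1,\zeta_2,\dots$ be independent draws from $P$. This covers the usual favorable situation, with a real effect and no bias. Define
$$\tilde\Gamma(\sigma)=\inf\{\Gamma\ge1:\Sigma_\Gamma(Q)\le\sigma\},\qquad \inf\emptyset=\infty. \tag{6}$$

A test is **monotone** if it is nondecreasing in each $\zeta_i$, as (5) is. A sequence of tests is **asymptotically valid** if its rejection probability has limit superior at most $\alpha$ along every sequence of pairs that obeys (1) and satisfies $H_\sigma$ for all large $n$.

**Theorem 4.** *Let $P$ have no atoms.*

*(a) If $\Gamma<\tilde\Gamma(\sigma)$, the power of (5) tends to one.*

*(b) If $\Gamma>\tilde\Gamma(\sigma)$, every asymptotically valid sequence of monotone tests has limiting power at most $\alpha$.*

*(c) Under Condition 1, part (b) holds without the restriction to monotone tests.*

Thus a single test attains the optimal design sensitivity for every $\sigma$, without knowledge of $P$.

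*Remark 3.* Part (c) extends to tests that use both outcomes and both doses in each pair, provided validity is required throughout $H_\sigma$. In the proof, attach to $a$ and to $b$ a full record drawn from the conditional distribution of the record given $\zeta$. The two records involve disjoint potential outcomes, so together they define a pair, and the observed record has the required distribution. Tests that exploit covariates or the exclusion restriction are not covered.

### 5.2. The number of pairs required

Design sensitivity says nothing about the sample size needed, which matters when the instrument is weak. The next result compares (5) with a test chosen by someone who knows $P$.

**Theorem 5.** *Let $\alpha\le1/4$, and let $P$, $\Gamma$ and $\sigma$ be arbitrary. Suppose that a monotone test based on $N$ pairs has level $\alpha$ under independent sampling from every null $\Gamma$-population, and has power at least $\alpha+\gamma$ against $P$, where $\gamma>0$. Then (5) has power at least $1-\alpha$ against $P$ whenever*
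$$n>\frac{4N}{\gamma^2}\log^2(n/\alpha).$$

The constant does not depend on the outcome distribution, the strength of the instrument or either sensitivity parameter. Discrete and heavy-tailed outcomes are included.

### 5.3. A little heterogeneity does all of the damage

Let $P$ have no atoms and finite variance, and suppose that $ET=0$ at some $\Gamma^*>1$. Such a value exists if $P$ has positive mean and its support is unbounded below, because
$$ET=\frac1{2\theta}\int_{1-\theta}^1Q(v)\,dv+\frac1{2(1-\theta)}\int_0^{1-\theta}Q(v)\,dv .$$
This expression is the paired analogue of the quantile formula of Dorn and Guo (2023). Let $\sigma^*$ be the standard deviation of $T$ at $\Gamma^*$.

**Theorem 6.**

*(a) If $\sigma\ge\sigma^*$ then $\tilde\Gamma(\sigma)=\Gamma^*$. If $\sigma<\sigma^*$ then $\tilde\Gamma(\sigma)>\Gamma^*$.*

*(b) Suppose that $\zeta=\mu+\epsilon$, where $\mu>0$ and $\epsilon$ has a symmetric log-concave density. Let $W$ be uniform on $[-\mu,\mu]$. At $\Gamma^*$ we have $|T|\le\mu$ and $E\psi(T)\le E\psi(W)$ for all convex $\psi$. In particular,*
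$$\sigma^*\le\mu/\sqrt3,$$
*with equality for uniform errors.*

The bound involves only the apparent effect, however noisy the outcomes are. An investigator who is sure that no pair's effect differs from the average by more than $\mu$ still has not excluded the worst case.

Nor can a diagnostic based on the differences exclude it. By Theorem 1, the worst case produces exactly the same distribution of differences as a constant effect of $\mu$ in a randomized experiment.

### 5.4. The surgical study revisited

Following Small and Rosenbaum (2008) and Fogarty et al. (2021), let
$$\zeta=\epsilon+\delta S,\qquad \delta=\lambda-\lambda_0>0. \tag{7}$$
Here $\epsilon\sim N(0,\omega^2)$ is independent of the dose difference $S\in\{-1,0,1\}$. With proportions $p_C>0$, $p_A$ and $p_N$ of compliers, always-takers and never-takers,
$$\Pr(S=1)=p_C+p_Ap_N,\qquad \Pr(S=-1)=p_Ap_N.$$

**Proposition 1.** *In model (7):*

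*(a) If $\delta\le\omega$, then $\tilde\Gamma(0)=1+p_C/(p_Ap_N)$, which is infinite when $p_Ap_N=0$.*

*(b) If $p_C=1$, then $\log\tilde\Gamma(\sigma)\sim4(\delta/\omega)\sqrt{\log(\omega/\sigma)}$ as $\sigma\to0$.*

*(c) As $\delta/\omega\to0$, we have $\log\Gamma^*\sim\sqrt{2\pi}\,p_C\delta/\omega$ and*
$$\frac{\sigma^*}{p_C\delta}\to\left(\frac\pi2\log2-1\right)^{1/2}\approx0.298 .$$

Part (b) shows how slowly the infinite design sensitivity available under constant effects is approached. In part (c), $\Gamma^*$ agrees to first order with $(E|\zeta|+E\zeta)/(E|\zeta|-E\zeta)$, the design sensitivity of the studentized test of Fogarty et al. (2021).

Table 1 uses their calibration, with $\lambda_0=0$, $p_C=0.58$ and $p_A=p_N=0.21$. A standard deviation of about one day in the effects removes the whole advantage of assuming proportional doses.

**Table 1.** Length of stay, in days. The fourth column is from Fogarty et al. (2021). The last column is the first-order approximation in Proposition 1(c).

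| Group | $\delta$ | $\omega$ | Studentized design sensitivity | $\tilde\Gamma(0)$ | Approximate $\sigma^*$ |
|---|---|---|---|---|---|
| Septic | 6.8 | 25.3 | 1.47 | 14.2 | 1.2 |
| Non-septic | 4.1 | 8.9 | 1.91 | 14.2 | 0.7 |

## 6. Summary

To explain an association with a bias of $\Gamma$, a critic must also posit effects with standard deviation at least $\Sigma_\Gamma(Q)$. This quantity has a lower confidence bound at every sample size, and the resulting test has optimal design sensitivity in the sense of Theorem 4. With symmetric log-concave errors, all gains from restricting heterogeneity occur where effects vary by only a fraction of the apparent effect. This gives quantitative support to the decision of Fogarty et al. (2021) to leave effects unrestricted.

Some questions remain. The band in Section 4 is conservative, so a studentized test may be more powerful in moderate samples. Outside Condition 1, a test that is not monotone may exceed (6). We have not treated matched sets with several controls.

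## Appendix A. Preliminaries

We use Theorem 1 of Hoeffding (1963). If $X$ is the average of $n$ independent indicators and $EX\ge v>q$, then $\Pr(X\le q)\le e^{-nK(q,v)}$. If $EX\le v<q$, the same bound holds for $\Pr(X\ge q)$.

In Lemmas 1 and 2(a), $Q$ may be any nondecreasing function from $(0,1)$ to $[-\infty,\infty)$.

**Lemma 1.** *Suppose that $ET_+^2<\infty$ and $-\infty\le ET<0$. Then $G(m)=E\max(T,m)$ has a unique zero $m_0\le0$ and is negative to its left. Moreover,*
$$\operatorname{var}\{\max(T,m_0)\}=E(T-m_0)_+^2-m_0^2=\Sigma_\Gamma(Q)^2 .$$

*Proof.* The function $G$ is finite, convex and nondecreasing. Also $G(0)\ge0$, and $G(m)\to ET<0$ as $m\to-\infty$. This proves the first claim.

Since $\max(T,m_0)=m_0+(T-m_0)_+$ has mean zero, the first equality follows. Taking $c=-m_0$ in (4) shows that $\Sigma_\Gamma(Q)^2$ is at least this variance. Conversely, for every $c$,
$$E(T+c)_+^2\le E\{\max(T,m_0)+c\}^2=\operatorname{var}\{\max(T,m_0)\}+c^2.\qquad\square$$

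**Lemma 2.** *Fix a real number $m$.*

*(a) Some $\Gamma$-population has effects distributed as $\max(T,m)$ and generates a distribution stochastically at least as large as that of $Q(U)$.*

*(b) If $P$ has a positive continuous density and $r_m$ is nondecreasing, such a population can be chosen to generate $P$ exactly.*

*Proof.* (a) Put $\tau=\max(T,m)$, $a=\max\{A(U),\tau\}$, $b=2\tau-a$ and $\pi=\theta$. These are finite, and $a\ge\tau\ge b$. If $a=A(U)$, then $b\ge B(U)$ because $\tau\ge T$. Otherwise $b=\tau>A(U)\ge B(U)$.

Hence the generated variable dominates one that equals $Q(1-\theta U)$ with probability $\theta$ and $Q\{(1-\theta)U\}$ otherwise. In this mixture the argument of $Q$ is uniform on $(0,1)$.

(b) Define
$$R_m(s)=\frac{1-F(m+s)}{F(m-s)}=\frac{\int_s^\infty r_m(x)p(m-x)\,dx}{\int_s^\infty p(m-x)\,dx}.$$
This is an average of $r_m$ over $(s,\infty)$, so it is nondecreasing and at least $r_m(s)$. For $s=m-B(u)$ we have $F(m-s)=(1-\theta)u$. Therefore
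$$t_\Gamma(u)>m\iff1-F(m+s)>\theta u\iff R_m(s)>\Gamma. \tag{8}$$
Since $s$ decreases in $u$, the set $\{u:t_\Gamma(u)>m\}$ is an interval $(0,u_m)$. There are three cases.

- If $u_m=1$, the population $(A(U),B(U),\theta)$ proves the claim.
- If $0<u_m<1$, continuity gives $t_\Gamma(u_m)=m$. Then $s_m=A(u_m)-m=m-B(u_m)$ is positive and $R_m(s_m)=\Gamma$.
- If $u_m=0$, then $R_m\le\Gamma$ everywhere, and we put $s_m=\infty$.

In the last two cases, $1=r_m(0)\le r_m(s)\le\Gamma$ for $0\le s<s_m$. Form a population from two parts. The first consists of the triples $(A(u),B(u),\theta)$ with Lebesgue measure on $0<u<u_m$. It generates the restriction of $P$ to $|x-m|>s_m$. The second consists of the triples
$$\left(m+s,\ m-s,\ \frac{r_m(s)}{1+r_m(s)}\right),\qquad0<s<s_m,$$
with density $p(m+s)+p(m-s)$. These obey (1), have total mass $1-u_m$, and generate the rest of $P$. The effect is $t_\Gamma(u)$ on the first part and $m$ on the second. $\square$

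**Lemma 3.** *Condition 1 holds if $\zeta=\mu+\epsilon$, where $\mu\ge0$ and $\epsilon$ has a positive symmetric log-concave density. It also holds in (7) when $\delta\le\omega$.*

*Proof.* The derivative of $\log r_m(s)$ in $s$ is $(\log p)'(m+s)+(\log p)'(m-s)$ almost everywhere. If $p$ is log-concave, this is nonincreasing in $m$. It then suffices to find one $m\ge0$ for which $r_m$ is nondecreasing. In the first case, $r_\mu\equiv1$.

In the second case, rescale so that $\omega=1$. Then $(\log p)''(x)=-1+\delta^2\operatorname{var}(S\mid\zeta=x)\le0$. With $w_j=\Pr(S=j)e^{-j^2\delta^2/2}$,
$$\frac{r_0(s)-1}{r_0(s)+1}=\frac{(w_1-w_{-1})\sinh(\delta s)}{w_0+(w_1+w_{-1})\cosh(\delta s)}.$$
This increases in $s$ because $w_1>w_{-1}$. $\square$

## Appendix B. Proofs

### B.1. Theorem 1

The set $\{s:a>m+s,\ b>m-s\}$ has length $2(\tau-m)_+$. Splitting it at $s=0$ and using $a\ge b$ gives
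$$2E(\tau-m)_+=\int_0^\infty J(s)\,ds,\qquad J(s)=\Pr(a>x,\ b>y)+\Pr(b>x),$$
where $x=m+s$ and $y=m-s$. We show that $(A(U),B(U),\theta)$ minimizes $J(s)$ for every $s\ge0$.

Because $a\ge b$ and $\pi\le\theta$, for every real $z$,
$$1-F(z)\le\theta\Pr(a>z)+(1-\theta)\Pr(b>z),$$
or equivalently
$$F(z)\ge\theta\Pr(a\le z)+(1-\theta)\Pr(b\le z).$$
Write $C=\Pr(a>x)+\Pr(b>x)$. Since $\theta\ge1-\theta$, these inequalities imply
$$C\ge\frac{1-F(x)}\theta,\qquad C\ge2-\frac{F(x)}{1-\theta},\qquad\Pr(b\le y)\le\frac{F(y)}{1-\theta}.$$
As $J(s)\ge C-\Pr(b\le y)$, we obtain
$$J(s)\ge\max\left\{0,\ \ \frac{1-F(x)}\theta-\frac{F(y)}{1-\theta},\ \ 2-\frac{F(x)+F(y)}{1-\theta}\right\}. \tag{9}$$

The population $(A(U),B(U),\theta)$ generates $P$, by the mixture argument in Lemma 2(a). For this population, $A(U)>x$ exactly when $U<\{1-F(x)\}/\theta$, and $B(U)>z$ exactly when $U>F(z)/(1-\theta)$.

If $F(x)\ge1-\theta$, its value of $J(s)$ is therefore the larger of the first two terms in (9). If $F(x)<1-\theta$, its value is the third term. In both cases it attains the lower bound. Integrating over $s$ proves the theorem. Integrating only the second term of (9), from a given $s$ to infinity, proves Remark 1. $\square$

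### B.2. Theorem 2

(a) We have $(z+c)_+^2=2\int_{-c}^\infty(z-m)_+\,dm$. For a null population, Theorem 1 and $E\tau\le0$ then give
$$E(T+c)_+^2\le E(\tau+c)_+^2\le E(\tau-E\tau+c)^2\le\sigma^2+c^2 .$$

(b) The first statement is Lemma 1. For $m\ge m_0$, Theorem 1 gives $E(\tau-m)_+\ge E(\tau^*-m)_+$. For $m<m_0$,
$$E(\tau-m)_+\ge-m=E(\tau^*-m)_+.$$
For variables with equal means, these inequalities are equivalent to the convex order.

(c) Apply Lemma 2(b) at $m_0$. $\square$

### B.3. Theorem 3

Let $Q$ be the quantile function of the average of the distributions of the $\zeta_i$. If $\zeta_{(j)}>Q(v_j)$, then at most $j-1$ of the independent indicators $\mathbb 1\{\zeta_i\le Q(v_j)\}$ equal one. Their average has expectation at least $v_j$. Hoeffding's inequality bounds the probability of this event by $\alpha/n$.

With probability at least $1-\alpha$, therefore, $\hat Q\le Q$ everywhere. On that event, $\hat t_\Gamma\le t_\Gamma$ and $\Sigma_\Gamma(\hat Q)\le\Sigma_\Gamma(Q)$ for all $\Gamma$. Apply Theorems 1 and 2(a) to the finite study, or to the sampled population. $\square$

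### B.4. Theorem 4

(a) The inequality $K(q,v)\ge2(q-v)^2$ shows that $\max_j|v_j-j/n|\to0$. By the Glivenko–Cantelli theorem, almost surely $\hat Q(v)\to Q(v)$ at every continuity point of $Q$. Fatou's lemma, applied for each $c$ in (4), gives
$$\liminf\Sigma_\Gamma(\hat Q)\ge\Sigma_\Gamma(Q)>\sigma.$$

(b), (c) We first find $m\le0$ such that $\max(T,m)$ either is zero almost surely, or has negative mean and variance below $\sigma^2$. If $T\le0$ almost surely, take $m=0$.

Otherwise choose $\Gamma'<\Gamma$ with $\Sigma_{\Gamma'}(Q)\le\sigma$, and put $T'=t_{\Gamma'}(U)$. Finiteness of $\Sigma_{\Gamma'}(Q)$ implies $E(T')_+^2<\infty$ and, by Jensen's inequality, $ET'\le0$. As $P$ has no atoms, $Q$ is strictly increasing. Hence $T<T'$ and $ET<0$. Lemma 1 applies, and since $\Pr(T>m_0)>0$,
$$\operatorname{var}\{\max(T,m_0)\}=E(T-m_0)_+^2-m_0^2<E(T'-m_0)_+^2-m_0^2\le\sigma^2.$$
By continuity, any $m$ slightly below $m_0$ has the required properties.

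Now draw an infinite sequence of pairs independently from the population given by Lemma 2 for this $m$. By the strong law, almost every sequence satisfies $H_\sigma$ for all large $n$. Given the sequence, an asymptotically valid test therefore has limiting rejection probability at most $\alpha$. By the reverse Fatou lemma, the same holds unconditionally.

Unconditionally, the differences are independent draws from the generated distribution. Under Lemma 2(a) this distribution dominates $P$, so a monotone test rejects at least as often as it does under $P$. This proves (b). Under Lemma 2(b) the distribution is $P$ itself, which proves (c). $\square$

### B.5. Theorem 5

Put $L=\log(n/\alpha)$, $\kappa=\sqrt{L/n}$ and $\beta(v)=\arcsin\sqrt v$. The assumptions give $L>1$ and $2\kappa<1$. Jensen's inequality gives
$$K(q,v)\ge-2\log\cos\{\beta(q)-\beta(v)\}\ge\{\beta(q)-\beta(v)\}^2. \tag{10}$$

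*Step 1: the band is not far below $Q$.* By (10), $\beta(v_j)\le\beta\{(j-1)/n\}+\kappa$. Write $\zeta_i=Q(U_i)$ with independent uniform $U_i$. Hoeffding's inequality, (10) and a union bound show that, with probability at least $1-\alpha$,
$$\beta(U_{(j)})\ge\beta(j/n)-\kappa\qquad\text{for all }j.$$
If $\beta(v)>2\kappa$, there is a largest $j$ with $v_j\le v$, and it satisfies $\beta(v)\le\beta(j/n)+\kappa$. On the event above, therefore, $\hat Q\ge Q^-$, where
$$Q^-(v)=\begin{cases}Q[\sin^2\{\beta(v)-2\kappa\}],&\beta(v)>2\kappa,\\-\infty,&\text{otherwise.}\end{cases}$$
It remains to prove that $\Sigma_\Gamma(Q^-)>\sigma$.

*Step 2: $N$ pairs can barely distinguish $Q$ from $Q^-$.* The variable $\beta(U)$ has density $\sin2x$ on $(0,\pi/2)$. Put $d=2\kappa$. The Hellinger affinity between the distributions of $\beta(U)$ and $\beta(U)-d$ is
$$\rho=\int_0^{\pi/2-d}\sqrt{\sin2x\,\sin(2x+2d)}\,dx=\int_d^{\pi/2}\sqrt{\sin^2y-\sin^2d}\,dy .$$
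The last integrand is at least $\sin y-\sin^2d/\sin y$. Hence $\rho\ge\cos d-\sin^2d\,\log\cot(d/2)$, and
$$1-\rho\le d^2\log(4/d)=\frac{2L}n\log\frac{4n}L\le\frac{2L^2}n .$$
The final step uses $4\alpha\le1<L$. The total variation distance between samples of size $N$ is thus at most
$$\sqrt{1-\rho^{2N}}\le\sqrt{2N(1-\rho)}\le2L\sqrt{N/n}<\gamma .$$
The variables $Q(U)$ and $Q^-(U)$ are obtained by applying one function to $\beta(U)$ and $\beta(U)-d$. The same bound therefore holds for samples of these variables.

*Step 3: conclusion.* Suppose that $\Sigma_\Gamma(Q^-)\le\sigma$. The variable $T$ formed from $Q^-$ has $ET_+^2<\infty$ and equals $-\infty$ with positive probability. By Lemmas 1 and 2(a), some null $\Gamma$-population generates a distribution that dominates that of $Q^-(U)$.

Extend the given test so that it accepts whenever an argument is $-\infty$. It remains monotone, so it rejects with probability at most $\alpha$ under $Q^-$. By Step 2, its power against $P$ is below $\alpha+\gamma$, a contradiction. $\square$

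### B.6. Theorem 6

(a) For $\Gamma<\Gamma^*$ we have $ET>0$, so $\Sigma_\Gamma(Q)=\infty$. At $\Gamma^*$,
$$E(T+c)_+^2-c^2=ET^2-E(-T-c)_+^2,$$
which increases to $ET^2$ as $c\to\infty$. Hence $\Sigma_{\Gamma^*}(Q)=\sigma^*$, which proves the first statement.

As $\Gamma\downarrow\Gamma^*$, we have $t_\Gamma\to t_{\Gamma^*}$ almost everywhere. Fatou's lemma gives $\liminf\Sigma_\Gamma(Q)\ge\sigma^*$, which proves the second statement.

(b) Let $\epsilon$ have density $f$ and quantile function $Q_0$. The function $I=f\circ Q_0$ is positive on $(0,1)$ and symmetric about $1/2$. It is concave, since $I'=(\log f)'\circ Q_0$ almost everywhere. By symmetry and $Q_0'=1/I$,
$$g(u):=\mu-t_\Gamma(u)=\frac{Q_0(\theta u)-Q_0\{(1-\theta)u\}}2=\frac12\int_{1-\theta}^\theta\frac u{I(su)}\,ds. \tag{11}$$
Concavity of $I$ makes $v/I(v)$ nondecreasing and $1/I$ convex. So $g$ is nonnegative and nondecreasing, and $g(u)/u$ is convex.

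The function $Q_0$ is convex on $[1/2,1)$ and vanishes at $1/2$. Thus $Q_0(v)\ge Q_0(\theta)(2v-1)/(2\theta-1)$ for $v\ge\theta$. At $\Gamma^*$ it follows that
$$\mu=\int_0^1g(u)\,du=\frac{2\theta-1}{2\theta(1-\theta)}\int_\theta^1Q_0(v)\,dv\ \ge\ \frac{Q_0(\theta)}2=\frac{g(1)}2 .$$
Hence $0\le g\le2\mu$, which says that $|T|\le\mu$.

Put $h(u)=g(u)-2\mu u$, which has integral zero. The function $h(u)/u$ is convex and is nonpositive at $u=1$. So there is a point $u_1$ with $h\ge0$ to its left and $h\le0$ to its right.

Let $\chi$ be convex with right derivative $\chi'$. Since $\chi'\{g(u)\}$ is nondecreasing, it is at most some constant $c_1$ to the left of $u_1$ and at least $c_1$ to the right. Therefore
$$\int_0^1[\chi\{g(u)\}-\chi(2\mu u)]\,du\le\int_0^1\chi'\{g(u)\}h(u)\,du\le c_1\int_0^1h(u)\,du=0 .$$
Taking $\chi(x)=\psi(\mu-x)$ proves the comparison, and $EW^2=\mu^2/3$. For uniform errors $I$ is constant, so $h\equiv0$. $\square$

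### B.7. Proposition 1

Rescale so that $\omega=1$.

(a) By (4), $\Sigma_\Gamma(Q)=0$ exactly when $T\le0$ almost surely. By Lemma 3 and (8), this holds exactly when
$$\Gamma\ge\lim_{s\to\infty}R_0(s)=\lim_{s\to\infty}r_0(s)=\frac{\Pr(S=1)}{\Pr(S=-1)}.$$

(b) Here $P=N(\delta,1)$, and $T\le\delta$ by (11). Fix $m<\delta$. Then $r_m$ is increasing, and $\log R_m(s)\sim2(\delta-m)s$ as $s\to\infty$.

We use the notation in the proof of Lemma 2. For large $\Gamma$ we have $0<u_m<1$, because $R_m$ is unbounded and $t_\Gamma(1-)=Q(1-\theta)\to-\infty$. The identities $R_m(s_m)=\Gamma$ and $\theta u_m=1-F(m+s_m)$ give
$$\log u_m\sim-\frac{(\log\Gamma)^2}{8(\delta-m)^2}\qquad(\Gamma\to\infty).$$

For $0<m<\delta$, taking $c=0$ in (4) gives $\Sigma_\Gamma(Q)^2\ge m^2u_m$. For $m<0$, we have $G(m)\le m(1-u_m)+\delta u_m<0$ when $\Gamma$ is large. Then $m_0>m$, and Lemma 1 gives $\Sigma_\Gamma(Q)^2\le(\delta-m)^2u_m$. Letting $m$ approach zero from both sides yields
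$$\log\Sigma_\Gamma(Q)\sim-(\log\Gamma)^2/(16\delta^2).$$
Inverting this monotone relation proves (b).

(c) Let $g$ be the integral in (11) for standard normal errors, and write $t_\Gamma=\delta k-g$. Since $|S|\le1$, we have $|Q-\Phi^{-1}|\le\delta$ and so $|k|\le1$. At $\Gamma^*$, $\int g=\delta\int k\le\delta$, which forces $\theta\to1/2$ as $\delta\to0$.

Apply the implicit function theorem to $E\Phi\{Q(v)-\delta S\}=v$. It shows that $\{Q(v)-\Phi^{-1}(v)\}/\delta\to ES=p_C$, locally uniformly in $v$. Hence $k\to p_C$ pointwise.

By (11), $g(u)/(2\theta-1)$ is uniformly bounded for $\theta\le3/4$, and it converges to
$$M(u)=\frac{1-\Phi(z)}{\phi(z)},\qquad z=\Phi^{-1}(1-u/2).$$
Bounded convergence gives $(2\theta-1)\int M\sim p_C\delta$, and shows that $t_{\Gamma^*}/(p_C\delta)\to1-M/\int M$ in $L^2$. The first moment of $M$ is
$$\int_0^1M=2\int_0^\infty\{1-\Phi(z)\}\,dz=\sqrt{2/\pi}.$$
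In polar coordinates, $\{1-\Phi(z)\}^2=\pi^{-1}\int_0^{\pi/4}\exp\{-z^2/(2\sin^2x)\}\,dx$ for $z\ge0$. Therefore
$$\int_0^1M^2=2\int_0^\infty\frac{\{1-\Phi(z)\}^2}{\phi(z)}\,dz=2\int_0^{\pi/4}\tan x\,dx=\log2 .$$
Thus $\{\sigma^*/(p_C\delta)\}^2\to(\pi/2)\log2-1$. Finally, $\log\Gamma^*\sim2(2\theta-1)\sim\sqrt{2\pi}\,p_C\delta$. $\square$
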